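# Lead–Lag Signature Inversion: Exact Recovery Thresholds and Hidden Brownian Motions

Claude

*Autonomous unpublished manuscript*

## Abstract

The time lead–lag (TLL) signature of a sampled path is usually viewed as its time-augmented (TA) signature supplemented by the quadratic variation. We ask how much more it reveals about the path, as measured by the posterior-sampling reconstruction error of Kang, Lee and Han. For a univariate series, the depth-$r$ TLL log-signature has an explicit number $d_r\sim\varphi^{2r+1}/r$ of independent coordinates, where $\varphi$ is the golden ratio. For $r\ge2$ and any positive density on $n$ increments, we prove that the reconstruction error is zero if and only if $n\le d_r-2$. We then find the limit of the error as $n\to\infty$ at fixed depth, for log-GBM and Ornstein–Uhlenbeck processes. The limiting posterior conditions on a signature containing $r-1$ additional independent Brownian motions, none of which appears in the limit of the signature itself. They are uninformative at depth three and strictly reduce the error at every greater depth. Thus conditioning on a lead–lag signature does not commute with refining the grid.

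## 1 Introduction

The full signature determines a path up to tree-like equivalence (Hambly and Lyons, 2010), but applications retain only finitely many levels. Kang, Lee and Han (2026) treat the inversion of a truncated signature as posterior sampling. They measure the remaining ambiguity by the mean squared distance between the path and a posterior draw. They compute this error for linear statistics, and show that TA conditioning does at least as well and TLL conditioning at least as well as TA.

Whether the last comparison is ever strict is much less clear. For the log-process of geometric Brownian motion (log-GBM), they prove equality at depth two, and their learned TA and TLL samplers have nearly identical errors through depth six. As the grid is refined, the TLL signature converges to a function of the TA signature and the volatility. All of this suggests that lead–lag contributes just one number.

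One table in their appendix points the other way. After numerically discarding redundant TLL log-signature coordinates, they retain $2,4,9,19,43,93$ of them at depths one to six, against $2,3,5,8,14,23$ for TA. We explain this sequence and determine what the surplus coordinates reveal about the path.

- **Coordinates.** The TLL signature is equivalent to a weighted signature of the power variations. This gives a formula for the sequence above, whose growth rate is $\varphi^2\approx2.618$ (Propositions 4 and 6).
- **Exact recovery.** The posterior is a point mass exactly when there are more nonconstant independent coordinates than increments (Theorem 7). A series with 1000 increments is therefore determined almost surely at TLL depth 9, and at no smaller depth. TA requires depth at least 13.
- **High-frequency limit.** We identify the limiting TLL error (Theorem 10). It equals the error of the continuous-time signature at depth three and is strictly smaller at every depth $r\ge4$ (Theorem 11).

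## 2 Related work

### 2.1 Signature inversion and identifiability

The insertion method approximates a path by $n$ linear pieces using a signature of depth about $n$ (Fermanian et al., 2024). Améndola et al. (2019) formulate generic identifiability of piecewise-linear paths in terms of signature varieties. Pfeffer et al. (2019) obtain identifiability from the third level when the number of pieces is at most the ambient dimension. Bellingeri and Penaguiao (2023) introduce the analogous varieties for iterated sums and count their ambient parameters using weighted Lyndon words.

In contrast, we determine an exact threshold for almost-everywhere uniqueness at every depth, and we know of no earlier result of this kind for lead–lag signatures. Our proof borrows two classical ideas. One is the stabilization of products of an irreducible subvariety of an algebraic group (Borel, 1991, §2.2). The other is the comparison of tangent spaces at two points of a fibre, as in the study of secant varieties (Chiantini and Ciliberto, 2002).

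### 2.2 Lead–lag paths and power variations

Lead–lag signatures are known to encode moments of the increments (Ni, 2015; Chevyrev and Kormilitzin, 2016). Diehl et al. (2020) identify iterated sums with the signature of a path built from all powers of the increments, and we use their lift with a time coordinate added. Redundant coordinates are studied by Bourdon et al. (2026) for time augmentation and exploited computationally by Nygaard (2026) for lead–lag paths.

Flint et al. (2016) find the rough-path limit of lead–lag paths of semimartingales. Independent Brownian motions are familiar from central limit theorems for power variations (Jacod and Protter, 2012). It is also known that weak convergence need not preserve conditional expectations (Goggin, 1994). Our contribution here is to identify the limiting posterior and the depth at which it departs from the posterior of the limit.

## 3 Preliminaries

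### 3.1 Augmented signatures and reconstruction error

Let $X$ be a real-valued path on $[0,1]$ with $X_0=0$, observed at the times $i/n$. Write $x_i=X_{i/n}-X_{(i-1)/n}$ for its increments and $X^{\mathrm{lin}}$ for the linear interpolation.

**Definition 1 (Augmented signatures).** Let $\mathsf t,\mathsf a,\mathsf b$ denote the time, lead and lag letters. In their tensor algebra truncated above length $r$, set
$$
S^{\le r}_{\mathrm{TA},n}=\prod_{i=1}^n\exp(\mathsf t/n+x_i\mathsf a),\qquad
S^{\le r}_{\mathrm{TLL},n}=\prod_{i=1}^n\exp(\mathsf t/n+x_i\mathsf a)\exp(x_i\mathsf b).
$$
For a semimartingale $X$, let $S^{\le r}_{\mathrm{TA}}$ be the truncated Stratonovich signature of $(t,X_t)$.

By Chen's identity, these are the signatures used by Kang et al. (2026). Setting $\mathsf b=0$ recovers TA from TLL.

**Definition 2 (Reconstruction error).** For a process $Y$ and an observation $S$, let
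$$
\mathcal E(Y\mid S)=2\int_0^1\mathbb E\operatorname{Var}(Y_t\mid S)\,dt.
$$
For $A\in\{\mathrm{TA},\mathrm{TLL}\}$, write $\mathcal E^A_n(r)=\mathcal E(X^{\mathrm{lin}}\mid S^{\le r}_{A,n})$.

This is the mean squared $L^2$ distance between $Y$ and a conditionally independent draw from its posterior.

### 3.2 Weighted signature

**Definition 3 (Weighted signature).** Give the letter $e_0$ weight $1$ and the letter $e_k$ weight $k$, for $1\le k\le r$. Let $\mathcal A_r$ be the free associative algebra on these letters modulo words of total weight above $r$. The weighted signature of a path in $\mathbb R^{r+1}$ is the image of its signature in $\mathcal A_r$.

We write $\langle w,v\rangle$ for the coefficient of the word $w$ in $v$. Let $\mathfrak g_r\subset\mathcal A_r$ be the Lie algebra generated by the letters, and put
$$
d_r=\dim\mathfrak g_r,\qquad \mathfrak h_r=\{v\in\mathfrak g_r:\langle e_0,v\rangle=0\}.
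$$

For a polynomial curve $\gamma$ in a nilpotent Lie algebra, let $c=\exp\gamma$ and $\Phi_n(x)=c(x_1)\cdots c(x_n)$. The derivative of the exponential map gives
$$
\xi_i(x):=(\partial_i\Phi_n)\Phi_n^{-1}=\operatorname{Ad}_{\Phi_{i-1}}\xi(x_i),\qquad
\xi:=c'c^{-1}=\int_0^1e^{s\operatorname{ad}\gamma}\gamma'\,ds. \tag{1}
$$

## 4 Inversion on a fixed grid

### 4.1 Independent coordinates

**Proposition 4 (Power-variation representation).** Let $P_0,\dots,P_r$ be nonzero polynomials with $\deg P_k=k$, and let $\gamma(z)=\sum_kP_k(z)e_k$. There is an injective algebra homomorphism $\psi$ on $\mathcal A_r$ such that $S^{\le r}_{\mathrm{TLL},n}=\psi(\Phi_n(x))$ for all $x\in\mathbb R^n$.

*Proof.* See Appendix A.1. ∎

For $P_k(z)=z^k$, the product $\Phi_n$ is the weighted signature of the path of power variations $i\mapsto(i,\sum_{j\le i}x_j,\dots,\sum_{j\le i}x_j^r)$.

**Lemma 5 (Rank growth).** Suppose that the values of a polynomial curve $\gamma$ generate a finite-dimensional real nilpotent Lie algebra $\mathfrak g$. For $x$ outside a proper algebraic subset of $\mathbb R^n$,
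$$
\dim\operatorname{span}\{\xi_1(x),\dots,\xi_n(x)\}\ge\min(n,\dim\mathfrak g-1).
$$

*Proof.* See Appendix A.2. ∎

**Proposition 6 (Coordinate count).** If $n\ge d_r-1$, the coordinates of $\log S^{\le r}_{\mathrm{TLL},n}$ span a space of polynomials in $x$ of dimension $d_r$. With $\varphi=(1+\sqrt5)/2$ and $\operatorname{m\ddot ob}$ the Möbius function,
$$
d_r=\sum_{k=1}^r\frac1k\sum_{j\mid k}\operatorname{m\ddot ob}(k/j)\bigl(\varphi^{2j}+\varphi^{-2j}-1\bigr)\sim\frac{\varphi^{2r+1}}r. \tag{2}
$$

*Proof.* Take $P_k(z)=z^k$. The values of $\gamma$ span the letters. By Lemma 5, the image of $\log\Phi_n$ contains an open subset of the affine hyperplane $ne_0+\mathfrak h_r$, so it spans $\mathfrak g_r$. The first claim follows because $\psi$ is injective and commutes with logarithms.

Let $\ell_k$ be the dimension of the weight-$k$ part of the free Lie algebra on $e_0,e_1,e_2,\dots$. The Poincaré–Birkhoff–Witt theorem gives
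$$
\prod_{k\ge1}(1-z^k)^{-\ell_k}=\Bigl(1-z-\frac z{1-z}\Bigr)^{-1}=\frac{1-z}{(1-\varphi^2z)(1-\varphi^{-2}z)}.
$$
Taking logarithms yields $\sum_{j\mid k}j\ell_j=\varphi^{2k}+\varphi^{-2k}-1$, and Möbius inversion gives the formula. The asymptotics follow from $\ell_k=\varphi^{2k}/k+O(\varphi^k)$ and $(1-\varphi^{-2})^{-1}=\varphi$. ∎

### 4.2 Exact recovery threshold

One of the $d_r$ coordinates is the elapsed time, so inversion involves $d_r-1$ equations in $n$ unknowns. A rank computation can only show that there are finitely many solutions. The next theorem shows that a single spare equation removes every spurious one.

**Theorem 7 (Exact recovery threshold).** Let $r\ge2$, and suppose that $x$ has a positive density on $\mathbb R^n$ and finite second moments. Almost surely, the posterior given $S^{\le r}_{\mathrm{TLL},n}$

1. is a point mass if $n\le d_r-2$;
2. consists of a finite, even number of atoms if $n=d_r-1$;
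3. has no atoms if $n\ge d_r$.

In particular,
$$
\mathcal E_n^{\mathrm{TLL}}(r)=0\quad\Longleftrightarrow\quad n\le d_r-2.
$$
In case 1, almost every $x$ shares its signature with no other point of $\mathbb R^n$.

*Proof sketch.* Suppose that $n\le d_r-2$ and that uniqueness fails on a set of positive measure. Two series with the same signature then give the same tangent space to the image of $\Phi_n$. The spare equation lets us vary a covector $p$ annihilating this space. We deduce that, for generic $p$, the system $p(\xi_i(x))=0$ has two complex solutions with equal endpoints.

This system is triangular and has at most $(r-1)^n$ solutions. For a special covector it reads $x_i^{r-1}=\tau+i$. For suitable $\tau$, all $(r-1)^n$ solutions are simple and have different endpoints, which is a contradiction. Appendix A.3 contains the complete argument and the other two cases. ∎

**Corollary 8 (Depth required for recovery).** Under the same assumptions, the least depth at which the TLL error vanishes is $\log_{\varphi^2}(n\log n)+O(1)$. Let $d_r^{\mathrm{TA}}$ be the dimension of the free step-$r$ nilpotent Lie algebra on two generators. The TA posterior almost surely has no atoms when $n\ge d^{\mathrm{TA}}_r$, so zero TA error requires depth at least $\log_2(n\log n)-O(1)$.

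*Proof.* The first claim follows from Theorem 7 and (2). The proof of case 3 applies unchanged to $\gamma(z)=\mathsf t/n+z\mathsf a$, and Witt's formula gives $d_r^{\mathrm{TA}}\sim2^{r+1}/r$. ∎

The exceptional null set cannot be removed. Dudík and Schulman (2003) construct distinct binary words of length $\exp(O(\log^2r))$ with equal subsequence counts through length $r$. Expanding $\prod_i(1+(c(x_i)-1))$ shows that, as increment sequences, they have the same depth-$r$ TLL signature.

## 5 High-frequency reconstruction error analysis

We now fix $r$ and let $n\to\infty$.

**Process families.** Given a parameter $\theta$, let $X$ be either log-GBM, $dX_t=\nu\,dt+\sigma\,d\beta_t$, or an Ornstein–Uhlenbeck (OU) process, $dX_t=\kappa(\mu-X_t)\,dt+\sigma\,d\beta_t$. Here $\beta$ is a standard Brownian motion. We allow any prior on $\theta$ with $\sigma>0$ and $\mathbb E\sup_tX_t^2<\infty$.

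The continuous-time signature $S^{\le r}_{\mathrm{TLL}}$ is obtained from $S^{\le r}_{\mathrm{TA}}$ by the substitution
$$
\mathsf t\mapsto\mathsf t+\tfrac12\sigma^2[\mathsf a,\mathsf b],\qquad \mathsf a\mapsto\mathsf a+\mathsf b.
$$
This is the time-augmented form of the limit in Flint et al. (2016, Theorem 4.1). For $r\ge2$, it carries the same information as $(S^{\le r}_{\mathrm{TA}},\sigma)$.

### 5.1 The limiting posterior

Let $B,W^2,\dots,W^r$ be independent standard Brownian motions, and set $G_i=\sqrt n\,(B_{i/n}-B_{(i-1)/n})$. With $H_k$ the orthonormal Hermite polynomials, define
$$
\gamma_n(z)=\frac{e_0}n+\frac1{\sqrt n}\sum_{k=1}^rH_k(z)e_k,\qquad
F_n=\log\prod_{i=1}^n\exp\gamma_n(G_i)-e_0\in\mathfrak h_r.
$$
By Proposition 4, for fixed $\sigma$ the vector $F_n$ carries exactly the information in the discrete TLL signature of $\sigma B$. Let $F+e_0$ be the logarithm of the weighted Stratonovich signature of $(t,B,W^2,\dots,W^r)$.

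**Proposition 9 (Convergence of posteriors).** Let $r\ge2$.

1. The vector $F$ has a density on $\mathfrak h_r$. For every integrable functional $\rho$ of $B$, the measures $\mathbb E[\rho\,;F_n\in\cdot\,]$ converge to $\mathbb E[\rho\,;F\in\cdot\,]$ in total variation.
2. Suppose that $\rho$ is a probability density and $Q=\rho\,\mathbb P$. For every functional $Y$ of $B$ in $L^2(Q)$,
$$
\mathbb E_Q\operatorname{Var}_Q(Y\mid F_n)\longrightarrow\mathbb E_Q\operatorname{Var}_Q(Y\mid F).
$$

The same conclusions hold for the TA parts of $F_n$ and $F$, obtained by setting $e_2=\dots=e_r=0$.

*Proof.* See Appendix A.4. ∎

**Theorem 10 (High-frequency error).** Let $r\ge3$, and take $W^2,\dots,W^r$ independent of $(X,\theta)$. Let $\Psi^{(r)}$ be the weighted signature of $(t,X,W^2,\dots,W^r)$. Then
$$
\lim_{n\to\infty}\mathcal E_n^{\mathrm{TLL}}(r)=\mathcal E(X\mid\Psi^{(r)},\sigma),\qquad
\liminf_{n\to\infty}\mathcal E_n^{\mathrm{TA}}(r)\ge\mathcal E(X\mid S^{\le r}_{\mathrm{TA}},\sigma).
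$$
Both right-hand sides are unchanged if $\sigma$ is replaced by $\theta$.

*Proof.* See Appendix A.5. ∎

### 5.2 Comparison with time augmentation

The Brownian motions $W^k$ are independent of $X$. Integrals against them can nevertheless be informative, because their conditional covariances depend on $X$.

**Theorem 11 (Depth-three equality and strict gain).** For both process families and every prior as above,
$$
\lim_{n\to\infty}\mathcal E_n^{\mathrm{TLL}}(3)=\mathcal E(X\mid S^{\le3}_{\mathrm{TLL}}).
$$
For every $r\ge4$,
$$
\lim_{n\to\infty}\mathcal E_n^{\mathrm{TLL}}(r)\;<\;\mathcal E(X\mid S^{\le r}_{\mathrm{TLL}})\;\le\;\liminf_{n\to\infty}\mathcal E_n^{\mathrm{TA}}(r).
$$

*Proof.* Write $S=S^{\le r}_{\mathrm{TA}}$ and $\Psi=\Psi^{(r)}$. By Theorem 10, it suffices to fix $\theta$ and compare conditioning on $S$ with conditioning on $\Psi$. Since $S$ is a function of $\Psi$,
$$
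\mathcal E(X\mid S)-\mathcal E(X\mid\Psi)=2\int_0^1\mathbb E\Delta_t^2\,dt,\qquad
\Delta_t=\mathbb E[X_t\mid\Psi]-\mathbb E[X_t\mid S]. \tag{3}
$$

For $r=3$, the coordinates of $\Psi$ outside $S$ are $W^3_1$ and the integrals $\int_0^1f_t\,dW^2_t$ with
$$
f_t\in\{1,\ t,\ 1-t,\ X_t,\ X_1-X_t\}.
$$
Given $X$, they form a centered Gaussian vector. Its covariance depends only on $X_1$, $\int X_t\,dt$, $\int tX_t\,dt$ and $\int X_t^2\,dt$, all of which are functions of $S$. These coordinates are therefore conditionally independent of $X$ given $S$, and (3) vanishes.

For $r\ge4$, consider
$$
U=\int_0^1t^2\,dW^2_t,\qquad V=\int_0^1t^{r-3}X_t\,dW^2_t,\qquad Z=\int_0^1t^{r-1}X_t\,dt.
$$
By the shuffle identity, $U$ and $V$ are linear combinations of coordinates of weights $4$ and $r$. Thus $UV$ is a square-integrable function of $\Psi$, and the Itô isometry gives $\mathbb E[UV\mid X]=Z$. With $R=Z-\mathbb E[Z\mid S]$, we obtain
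$$
\mathbb E\Bigl[UV\int_0^1t^{r-1}\Delta_t\,dt\Bigr]=\mathbb E[UVR]=\mathbb E[ZR]=\mathbb E\operatorname{Var}(Z\mid S). \tag{4}
$$

It remains to show that $Z$ is not almost surely a function of $S$. The law of $X/\sigma$ is equivalent to Wiener measure, so we may take $X=B$. By Proposition 9 at depth $r+1$, level $r+1$ of the TA log-signature has a conditional density given $S$. Moreover,
$$
B_1-rZ=\int_0^1t^r\,dB_t=r!\,\langle\mathsf t^r\mathsf a,\log S^{\le r+1}_{\mathrm{TA}}\rangle+(\text{a function of }S).
$$
The form $\langle\mathsf t^r\mathsf a,\cdot\rangle$ is nonzero on that level, since it equals $1$ at $(\operatorname{ad}\mathsf t)^r\mathsf a$. Hence $Z$ has a conditional density given $S$. Therefore (4) is positive, and so is (3). ∎

## 6 Consequences for the reported experiments

Table 1 evaluates (2). Its first six values of $d_r$ agree with the dimensions found numerically by Kang et al. (2026).

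**Table 1: Independent coordinates and recovery thresholds.**

| Depth $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $d_r^{\mathrm{TA}}$ | 2 | 3 | 5 | 8 | 14 | 23 | 41 | 71 | 127 |
| $d_r$ | 2 | 4 | 9 | 19 | 43 | 93 | 213 | 483 | 1123 |
| Largest $n$ with zero TLL error | 1 | 2 | 7 | 17 | 41 | 91 | 211 | 481 | 1121 |

Theorem 7 covers all three of their univariate families, including drifted fractional Brownian motion. On their grid with $n=1000$, the posterior has no atoms through depth 8 and is a point mass at depth 9. For their financial window length $n=252$, under any positive density, the transition occurs at depth 8. The corresponding TA posteriors have no atoms through depths 12 and 10, because $d^{\mathrm{TA}}_{12}=747$ and $d^{\mathrm{TA}}_{10}=226$.

These statements concern exactly observed signatures and exact posteriors. The motion $W^k$ enters the $k$th power variation only at order $n^{-(k-1)/2}$, so a learned sampler need not exploit it. This is compatible with the similar TA and TLL errors that they report. The Hermite coordinates $F_n$ express the same information at order one.

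## 7 Conclusion

Lead–lag augmentation reveals more about a path than its volatility. On a fixed grid, it achieves exact recovery as soon as there is one more equation than there are unknowns. Asymptotically, this takes at most $\log2/\log\varphi^2\approx0.72$ of the depth that time augmentation requires. At high frequency, it retains a strict advantage from depth four onward, even though the coordinates responsible disappear from the limiting signature.

We have not addressed stability under noise or efficient inversion at the threshold. Further questions include the size of the gap in Theorem 11, the threshold for multivariate series, and the limiting posterior for fractional Brownian motion.

## References

- C. Améndola, P. Friz and B. Sturmfels. Varieties of signature tensors. *Forum Math. Sigma* 7, 2019.
- C. Bellingeri and R. Penaguiao. Discrete signature varieties. arXiv:2303.13377, 2023.
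- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
- A. Bourdon, B. Jourdain and H. Andrès. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545, 2026.
- E. Breuillard, P. Friz and M. Huesmann. From random walks to rough paths. *Proc. Amer. Math. Soc.* 137, 2009.
- I. Chevyrev and A. Kormilitzin. A primer on the signature method in machine learning. arXiv:1603.03788, 2016.
- L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.* 354, 2002.
- J. Diehl, K. Ebrahimi-Fard and N. Tapia. Time-warping invariants of multidimensional time series. *Acta Appl. Math.* 170, 2020.
- M. Dudík and L. Schulman. Reconstruction from subsequences. *J. Combin. Theory Ser. A* 103, 2003.
- A. Fermanian, J. Chang, T. Lyons and G. Biau. The insertion method to invert the signature of a path. In *Recent Advances in Econometrics and Statistics*, Springer, 2024.
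- G. Flint, B. Hambly and T. Lyons. Discretely sampled signals and the rough Hoff process. *Stochastic Process. Appl.* 126, 2016.
- P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.
- E. Goggin. Convergence in distribution of conditional expectations. *Ann. Probab.* 22, 1994.
- B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.
- J. Jacod and P. Protter. *Discretization of Processes*. Springer, 2012.
- J. Kang, K. Lee and B. Han. Probabilistic signature inversion: Learning conditional distributions from truncated signatures. arXiv:2606.15332, 2026.
- M. Ledoux, Z. Qian and T. Zhang. Large deviations and support theorem for diffusion processes via rough paths. *Stochastic Process. Appl.* 102, 2002.
- H. Ni. A multi-dimensional stream and its signature representation. arXiv:1509.03346, 2015.
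- I. Nourdin, D. Nualart and G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* 18, 2013.
- I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123, 2013.
- T. Nygaard. pathsig: A GPU-accelerated library for truncated and projected path signatures. arXiv:2602.24066, 2026.
- M. Pfeffer, A. Seigal and B. Sturmfels. Learning paths from signature tensors. *SIAM J. Matrix Anal. Appl.* 40, 2019.

## A Proofs and auxiliary derivations

### A.1 Proof of Proposition 4

Use the letters $\mathsf t$, $\mathsf u=\mathsf a+\mathsf b$ and $\mathsf b$. Order words first by length, then by the number of occurrences of $\mathsf u$, and then lexicographically with $\mathsf u$ first. This order is preserved by concatenation on either side. Expand one step as
$$
\lambda(z):=\log\bigl(\exp(\mathsf t/n+z\mathsf u-z\mathsf b)\exp(z\mathsf b)\bigr)=\sum_{k=0}^rz^kg_k.
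$$
Here $g_0=\mathsf t/n$, and each word in $g_k$ has exactly $k$ letters other than $\mathsf t$.

At $\mathsf t=0$, every term of $\lambda(z)$ contains $\mathsf u$, and the part linear in $\mathsf u$ is
$$
z\int_0^1e^{-sz\mathsf b}\,\mathsf u\,e^{sz\mathsf b}\,ds.
$$
For $k\ge1$, the least word of $g_k$ is therefore $\mathsf u\mathsf b^{k-1}$, with coefficient $1/k!$. The least words $\mathsf t,\mathsf u,\mathsf u\mathsf b,\dots$ of $g_0,g_1,g_2,\dots$ increase strictly.

Now write $\lambda(z)=\sum_kP_k(z)\tilde g_k$. Each $\tilde g_k$ is a nonzero multiple of $g_k$ plus a combination of the $g_j$ with $j>k$, so it has the same least word as $g_k$. All its words have length at least the weight of $e_k$. Hence $\psi(e_k)=\tilde g_k$ defines a homomorphism on $\mathcal A_r$, and $\psi(\Phi_n)=S^{\le r}_{\mathrm{TLL},n}$.

For a word $w$ of weight at most $r$, the least word of $\psi(w)$ is obtained by substituting $e_0\mapsto\mathsf t$ and $e_k\mapsto\mathsf u\mathsf b^{k-1}$. Its length is the weight of $w$, so it survives truncation. Cutting it before each $\mathsf t$ and each $\mathsf u$ recovers $w$. The elements $\psi(w)$ thus have distinct least words and are linearly independent. ∎

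### A.2 Proof of Lemma 5

Work in the unipotent algebraic group $\exp\mathfrak g_{\mathbb C}$. Let $V_n$ be the Zariski closure of $\Phi_n(\mathbb C^n)$, with $V_0=\{1\}$. It is irreducible, and its dimension is the generic rank of $\xi_1,\dots,\xi_n$. This rank is the same over $\mathbb R$ and $\mathbb C$, because the minors are real polynomials.

Both $V_nc(z)$ and $c(z)V_n$ are closed subsets of $V_{n+1}$, so the dimensions are nondecreasing. It suffices to show that $\dim V_{n+1}=\dim V_n$ forces $\dim V_n\ge\dim\mathfrak g-1$.

If the dimensions agree, irreducibility gives
$$
V_nc(z)=V_{n+1}=c(z)V_n\qquad\text{for all }z.
$$
The Zariski-closed subgroup $K=\{g:V_ng=V_n\}$ then contains every $c(z)c(0)^{-1}$. It is normalized by $c(0)$, since $c(0)V_nc(0)^{-1}=V_n$.

As an algebraic subgroup of a unipotent group in characteristic zero, $K$ equals $\exp\mathfrak k$ for a subalgebra $\mathfrak k$. The operator $\operatorname{ad}\gamma(0)=\log\operatorname{Ad}_{c(0)}$ is a polynomial in $\operatorname{Ad}_{c(0)}$, so it preserves $\mathfrak k$. Therefore $\mathfrak k+\mathbb C\gamma(0)$ is a subalgebra whose group contains every $c(z)$. This subalgebra contains every $\gamma(z)$ and hence equals $\mathfrak g_{\mathbb C}$.

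Since $V_n$ contains a coset of $K$, we conclude that $\dim V_n\ge\dim\mathfrak k\ge\dim\mathfrak g-1$. ∎

### A.3 Proof of Theorem 7

By Proposition 4, we may replace the signature by $\Phi_n$ with $\gamma(z)=\sum_{k=0}^rz^ke_k$.

The coefficient of $e_{k_1}\cdots e_{k_m}$ in $\xi(z)$ is a multiple of $z^{k_1+\dots+k_m-1}$, and it is zero when all the indices vanish. Thus $\xi$ has degree at most $r-1$. Its $z^{r-1}$ coefficient $\zeta\in\mathfrak g_r$ involves only words of weight $r$, so $\zeta$ is central. Also $\langle e_r,\zeta\rangle=r$.

Let $\mathcal P$ be the affine space of complex linear forms $p$ on $\mathfrak g_r\otimes\mathbb C$ with $p(\zeta)=1$. For $p\in\mathcal P$, define
$$
\mathcal C(p)=\{x\in\mathbb C^n:p(\xi_i(x))=0\text{ for }i=1,\dots,n\}.
$$

**Lemma 12 (Separation of endpoints).** Every set $\mathcal C(p)$ has at most $(r-1)^n$ elements. For all $p$ in some nonempty Euclidean open subset of $\mathcal P$, the map $x\mapsto\sum_ix_i$ is injective on $\mathcal C(p)$.

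*Proof.* By (1) and the centrality of $\zeta$, the polynomial $p(\xi_i(x))$ depends only on $x_1,\dots,x_i$ and is monic of degree $r-1$ in $x_i$. Solving the equations in order gives the bound.

Formula (1) also gives
$$
\langle e_1,\xi_i\rangle=1,\qquad\langle e_0e_1,\xi_i\rangle=i-\tfrac12,\qquad\langle e_r,\xi_i\rangle=rx_i^{r-1}.
$$
For $\tau>0$, consider
$$
p_\tau=\tfrac1r\langle e_r,\cdot\rangle-\langle e_0e_1,\cdot\rangle-(\tau+\tfrac12)\langle e_1,\cdot\rangle\in\mathcal P.
$$
The equations for $\mathcal C(p_\tau)$ are $x_i^{r-1}=\tau+i$. They have the $(r-1)^n$ solutions
$$
x_i=\omega_i(\tau+i)^{1/(r-1)},\qquad\omega_i^{r-1}=1,
$$
and the Jacobian is invertible at each solution.

We claim that $\tau$ can be chosen so that these solutions have distinct sums. For $r=2$ there is only one solution. For $r\ge3$, the functions $(\tau+i)^{1/(r-1)}$ are linearly independent over $\mathbb C$. Indeed, let $j$ be the least index in a nontrivial relation. The relation continues analytically to $\tau>-j$, and only its $j$th term has an unbounded derivative as $\tau\downarrow-j$. Each difference of two sums is therefore a nonzero analytic function of $\tau$, and we choose $\tau$ outside the countably many zeros of these functions.

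By the implicit function theorem, the $(r-1)^n$ solutions persist for $p$ near $p_\tau$, still with distinct sums. The first part of the lemma excludes any further solution. ∎

**Case 1: $n\le d_r-2$.** Let $A$ be the set of $x\in\mathbb R^n$ such that $\Phi_n(y)=\Phi_n(x)$ for some real $y\ne x$. Suppose that $A$ has positive measure. Since it is semialgebraic, it has an interior point. We may choose $y=y(x)$ semialgebraically, and a semialgebraic map is analytic off a lower-dimensional set (Bochnak et al., 1998).

Apply Lemma 5 to $\mathfrak g_r/\mathbb R\zeta$, whose dimension is $d_r-1\ge n+1$. It shows that $\xi_1(x),\dots,\xi_n(x),\zeta$ are linearly independent for generic $x$. Extending $y$ holomorphically near a suitable point, we obtain a ball $\Omega\subset\mathbb C^n$ on which these vectors are independent and
$$
y(x)\ne x,\qquad\Phi_n(y(x))=\Phi_n(x). \tag{5}
$$

Differentiating the identity in (5) and multiplying on the right by $\Phi_n(x)^{-1}$ gives
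$$
\xi_i(x)=\sum_{j=1}^n\frac{\partial y_j}{\partial x_i}\,\xi_j(y(x)).
$$
The $n$ vectors on the left are independent, so the two families have the same span. Consequently, for $x\in\Omega$, the condition $x\in\mathcal C(p)$ implies $y(x)\in\mathcal C(p)$. The coefficient of $e_1$ in (5) also gives $\sum_ix_i=\sum_iy_i(x)$.

Now consider
$$
\mathcal N=\{(x,p)\in\Omega\times\mathcal P:x\in\mathcal C(p)\}.
$$
By the independence above, this is an affine bundle over $\Omega$ with fibres of dimension $d_r-1-n$. It is thus a complex manifold of dimension $d_r-1=\dim\mathcal P$. Its projection to $\mathcal P$ has finite fibres by Lemma 12. The constant rank theorem, applied at a point of maximal rank, shows that the image contains an open set.

It follows that
$$
\mathcal B=\Bigl\{p\in\mathcal P:\text{there are }x\ne y\text{ in }\mathcal C(p)\text{ with }\sum_ix_i=\sum_iy_i\Bigr\}
$$
has nonempty Euclidean interior. By Chevalley's theorem, $\mathcal B$ is constructible. It therefore contains a nonempty Zariski-open set and is Euclidean dense in $\mathcal P$. This contradicts Lemma 12, so $A$ is null.

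**Case 2: $n=d_r-1$.** View $f=\log\Phi_n-ne_0$ as a polynomial map from $\mathbb R^n$ to $\mathfrak h_r\cong\mathbb R^n$. Its Jacobian is nonzero almost everywhere by Lemma 5. Hence $f(x)$ has a density and, by Sard's theorem, is almost surely a regular value.

Since $\langle e_2,f(x)\rangle=\sum_ix_i^2$, the map $f$ is proper and not surjective. Its degree modulo two is zero, so every regular value has a finite, even number of preimages. Let $q$ be the density of $x$. By the area formula, the posterior assigns to each preimage $y$ a mass proportional to $q(y)/|\det Df(y)|>0$.

**Case 3: $n\ge d_r$.** By Lemma 5, the same map $f$ is a submersion almost everywhere. By the coarea formula, almost every posterior is absolutely continuous with respect to Hausdorff measure of dimension $n-d_r+1\ge1$ on its fibre. It therefore has no atoms.

Finally, $X^{\mathrm{lin}}$ determines $x$, so the error is zero exactly when the posterior is almost surely a point mass. ∎

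### A.4 Proof of Proposition 9

We use three published results.

**(a) Invariance principle and support.** Take a random walk with i.i.d. centered steps, identity covariance and finite moments of all orders. The lift of its rescaled linear interpolation converges in law to Stratonovich Brownian motion in the $\alpha$-Hölder rough-path topology, for $1/3<\alpha<1/2$ (Breuillard et al., 2009). The support of the Brownian rough path in $p$-variation, for $2<p<3$, contains the lift of every piecewise-linear path starting at zero (Ledoux et al., 2002). Adjoining time and forming higher iterated integrals are continuous operations (Friz and Victoir, 2010, Chapter 9).

**(b) Moments.** A tight family of polynomials of bounded degree in Gaussian variables is bounded in every $L^q$ with $q<\infty$ (Nourdin and Poly, 2013, Lemma 2.4).

**(c) Total variation.** Let $Y_n$ be random vectors of fixed dimension whose coordinates are polynomials of bounded degree in independent standard Gaussian variables. Write $\Gamma(Y_n)=\sum_i\partial_iY_n(\partial_iY_n)^\top$. If $Y_n\to Y$ in law and $\liminf_n\mathbb E\det\Gamma(Y_n)>0$, then $Y$ has a density and the convergence holds in total variation (Nourdin, Nualart and Poly, 2013, Theorem 4.1).

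Let $\Psi^n_t$ be the running weighted signature of the piecewise-linear path with increments $\gamma_n(G_i)$, and let $\Psi_t$ be that of $(t,B,W^2,\dots,W^r)$. The vectors $(H_1(G_i),\dots,H_r(G_i))$ satisfy the assumptions of (a). Thus $\Psi^n\to\Psi$ in law in $C([0,1];\mathcal A_r)$. By (b), the coordinates of $\Psi^n_t$ are bounded in every $L^q$, uniformly in $n$ and $t$. Fix a basis of $\mathfrak h_r$.

**Lemma 13 (Nondegeneracy).** We have $\liminf_n\mathbb E\det\Gamma(F_n)>0$.

*Proof.* Put $\eta_i=(\partial\Psi^n_1/\partial G_i)(\Psi^n_1)^{-1}$. Then $\eta_i=J\,\partial_iF_n$, where $J=\int_0^1e^{s\operatorname{ad}(F_n+e_0)}ds$ is unipotent on $\mathfrak h_r$. Therefore
$$
\det\Gamma(F_n)=\det\sum_i\eta_i\eta_i^\top.
$$

Let $A_i=\operatorname{Ad}_{\Psi^n_{i/n}}$. Formula (1) and $H_k'=\sqrt k\,H_{k-1}$ give
$$
\eta_i=n^{-1/2}\sum_{k=1}^r\sqrt k\,H_{k-1}(G_i)A_{i-1}e_k+O_{L^q}(n^{-1}),
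$$
uniformly in $i$. The operator $A_{i-1}$ depends only on $G_1,\dots,G_{i-1}$, and the $H_k$ are orthonormal. Hence
$$
\sum_i\eta_i\eta_i^\top-\frac1n\sum_i\sum_{k=1}^rk\,(A_{i-1}e_k)(A_{i-1}e_k)^\top
$$
is a sum of $n$ martingale differences of $L^2$ norm $O(n^{-1})$, plus a remainder of $L^2$ norm $O(n^{-1/2})$. It tends to zero in $L^2$. Thus $\sum_i\eta_i\eta_i^\top$ converges in law to
$$
C(\Psi)=\sum_{k=1}^rk\int_0^1(\operatorname{Ad}_{\Psi_t}e_k)(\operatorname{Ad}_{\Psi_t}e_k)^\top dt.
$$

We next exhibit one path at which $C$ is invertible. Take $m=d_r-1$. By Lemma 5, there is $z\in\mathbb R^m$ at which the vectors (1) for the curve $\gamma_m$ span $\mathfrak h_r$. Let $\bar\Psi$ be the running weighted signature of the path with increments $\gamma_m(z_i)$. Those vectors equal
$$
m\int_{(i-1)/m}^{i/m}\operatorname{Ad}_{\bar\Psi_t}\gamma_m'(z_i)\,dt.
$$
Since $\gamma_m'(z_i)$ is a combination of $e_1,\dots,e_r$, the vectors $\operatorname{Ad}_{\bar\Psi_t}e_k$ with $k\ge1$ span $\mathfrak h_r$. Hence $\det C(\bar\Psi)>0$.

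The map $C$ is continuous, and $\bar\Psi$ lies in the support of $\Psi$ by (a). Thus $\mathbb E\det C(\Psi)>0$, and Fatou's lemma completes the proof. ∎

*Proof of part 1.* Fix times $t_1,\dots,t_m$, a number $\varepsilon>0$, and an independent standard Gaussian vector $N\in\mathbb R^m$. Set $b_n=(B^{\mathrm{lin}}_{t_j})_j$ and $b=(B_{t_j})_j$. Then $(b_n+\varepsilon N,F_n)$ converges in law to $(b+\varepsilon N,F)$. The Cauchy–Binet formula gives
$$
\det\Gamma(b_n+\varepsilon N,F_n)\ge\varepsilon^{2m}\det\Gamma(F_n).
$$
By Lemma 13 and (c), the convergence holds in total variation and $F$ has a density.

Suppose that $\rho=\phi(b)$ with $\phi$ bounded and Lipschitz. Replacing $\rho$ by $\phi(b_n+\varepsilon N)$ changes $\mathbb E[\rho\,;F_n\in\cdot\,]$ by $O(\varepsilon+n^{-1/2})$ in total variation. Replacing it by $\phi(b+\varepsilon N)$ changes the proposed limit by $O(\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim for these functionals. They are dense in $L^1$ of Wiener measure, and the total variation norm of each measure is at most $\|\rho\|_1$. The claim follows for every integrable $\rho$.

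*Proof of part 2.* First assume $|Y|\le M$. For $n\ge d_r-1$, the vector $F_n$ has a density by Lemma 5. Let $f_n$ and $g_n$ be the densities of $\mathbb E[\rho\,;F_n\in\cdot\,]$ and $\mathbb E[\rho Y\,;F_n\in\cdot\,]$. By part 1, they converge in $L^1$ to the corresponding densities $f$ and $g$ for $F$.

The function $(u,v)\mapsto v^2/u$, with value zero at the origin, is Lipschitz on the cone $|v|\le Mu$. Therefore
$$
\mathbb E_Q\bigl[\mathbb E_Q[Y\mid F_n]^2\bigr]=\int\frac{g_n^2}{f_n}\longrightarrow\int\frac{g^2}f=\mathbb E_Q\bigl[\mathbb E_Q[Y\mid F]^2\bigr].
$$
Conditional expectation is an $L^2$ contraction, so truncation extends this convergence to every $Y\in L^2(Q)$. Subtracting from $\mathbb E_QY^2$ proves part 2.

Passing to the TA part is a fixed linear surjection onto the nonconstant TA log-signature coordinates. It preserves absolute continuity and convergence in total variation, so the same argument applies. ∎

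### A.5 Proof of Theorem 10

**Reduction to a fixed parameter.** Write $y_i=X_{i/n}$. For either family, the density of the observations is proportional to
$$
\exp\Bigl(-\frac1{2v}\sum_i(x_i+ay_{i-1}-b)^2\Bigr),
$$
where $a,b,v$ depend on $\theta$ and $n$. Since $2\sum_iy_{i-1}x_i=y_n^2-\sum_ix_i^2$, this depends on the data only through $y_n$, $\sum_ix_i^2$, $\sum_iy_i$ and $\sum_iy_i^2$.

The depth-three TLL signature determines the first two quantities by Proposition 4. It determines the other two through its TA part, because
$$
n\int_0^1X^{\mathrm{lin}}_t\,dt=\sum_iy_i-\frac{y_n}2,\qquad
n\int_0^1(X_t^{\mathrm{lin}})^2dt=\sum_iy_i^2-\frac{y_n^2}2-\frac16\sum_ix_i^2.
$$
It is therefore sufficient for $\theta$, and for $r\ge3$,
$$
\mathcal E_n^{\mathrm{TLL}}(r)=\mathcal E(X^{\mathrm{lin}}\mid S^{\le r}_{\mathrm{TLL},n},\theta),\qquad
\mathcal E_n^{\mathrm{TA}}(r)\ge\mathcal E(X^{\mathrm{lin}}\mid S^{\le r}_{\mathrm{TA},n},\theta). \tag{6}
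$$
The inequality holds because further conditioning cannot increase the error.

In continuous time, Girsanov's theorem and Itô's formula show that the law of $X/\sigma$ has a positive density $\rho_\theta$ with respect to Wiener measure. This density depends on the path $B$ only through $B_1$, $\int B_t\,dt$ and $\int B_t^2\,dt$. Given $\sigma$, both $S^{\le r}_{\mathrm{TA}}$ and $\Psi^{(r)}$ are thus sufficient for $\theta$. This proves the last assertion of the theorem.

**Passage to the limit.** Fix $\theta$ and apply Proposition 9 with $\rho=\rho_\theta$ and $Y=\sigma B_t$. Under $\rho_\theta\mathbb P$, the process $\sigma B$ has the law of $X$ given $\theta$, while $W^2,\dots,W^r$ remain Brownian motions independent of it. Moreover, $F_n$ and $F$ generate the same $\sigma$-algebras as $S^{\le r}_{\mathrm{TLL},n}$ and $\Psi^{(r)}$, respectively.

Since $X^{\mathrm{lin}}_t\to X_t$ in $L^2$, we obtain
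$$
\mathbb E_\theta\operatorname{Var}_\theta(X_t^{\mathrm{lin}}\mid S^{\le r}_{\mathrm{TLL},n})\longrightarrow\mathbb E_\theta\operatorname{Var}_\theta(X_t\mid\Psi^{(r)}).
$$
The TA version of Proposition 9 gives the same statement with $S^{\le r}_{\mathrm{TA},n}$ and $S^{\le r}_{\mathrm{TA}}$. All these quantities are bounded by $\mathbb E_\theta\sup_sX_s^2$, which is integrable under the prior. Dominated convergence in $(t,\theta)$, together with (6), completes the proof. ∎
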